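\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\st}[2]{\langle #1\,;\,#2\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\case}[1]{\smallskip\noindent$\circ$ {\bf #1}:}
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1}:}

\title{When Does Running a Formula in Several Modes Need Redundant Equations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Apt and Vermeulen evaluate formulas over the reals by applying Gaussian
elimination to linear equations and keeping non-linear ones in the
constraint store. One rule of this solver discards an equation that has
become $0=0$. We ask whether a formula must contain such redundant
equations if it is to run a relation in several modes. We consider
irreducible algebraic relations, existentially quantified conjunctions of
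equations, and generic inputs. A mode is a choice of independent linear
forms that determine all variables rationally.

For two modes the answer is no, if linearity is tested after expansion. In
particular, every birational map can then be run forwards and backwards
with as many equations as unknowns. If a product has to wait until all its
factors but one are ground, the same holds, except that we use one redundant
equation when the modes differ in exactly two inputs. For many modes the
answer is yes: a fixed surface in four variables needs at least $k/3-2$
redundant equations for $k$ suitable modes. Under local propagation a
birational map runs both ways without redundancy if and only if it is tame,
and two redundant equations always suffice.
\end{abstract}

\section{Introduction}

A constraint program describes a relation, and one would like to use the
same program whichever quantities are given. An incomplete solver makes
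this difficult. Consider inversion in the unit circle:
\begin{equation}\label{inv1}
(x_1^2+x_2^2)\,y_1=x_1\ \wedge\ (x_1^2+x_2^2)\,y_2=x_2 .
\end{equation}
Let us evaluate it in the semantics of Apt and Vermeulen \cite{AV}, with
linear equations as active constraints and non-linear ones as passive
constraints. If $x\neq0$ is given, we obtain $y$. If a general $y$ is given,
both equations stay in the store. The obvious repair is to add the same two
equations with $x$ and $y$ interchanged. The formula then runs both ways,
but in each run two equations end up as $0=0$ and are thrown away. Here
there is a better formula, which runs both ways and throws nothing away:
\begin{equation}\label{inv2}
x_1y_1+x_2y_2=1\ \wedge\ x_1y_2=x_2y_1 .
\end{equation}

Formula (\ref{inv2}) relies on a special property of inversion: it can be
described by bilinear equations. This raises the question we study. Can the
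redundant equations always be avoided, perhaps with the help of local
variables, or are they sometimes the price of running a relation in several
directions?

We work with existentially quantified conjunctions of polynomial equations.
For all inputs outside a proper algebraic subset, the evaluation should end
with an empty store and with all variables ground. The inputs are the values
of certain linear forms in the free variables, and a choice of these forms
is a \emph{mode}. The \emph{redundancy} of a formula is the number of
equations it discards as $0=0$.

The answer depends on the number of modes and on the test by which the
solver recognizes an active equation. We treat three tests.
\begin{itemize}
\item An equation is active if it is linear after substitution and
expansion. Then every irreducible relation can be run in any two of its
modes with redundancy $0$ (Theorem \ref{thm:gauss}).
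\item A product waits until all its factors but one are ground, as in
CLP(${\cal R}$) \cite{JMSY}. Then redundancy $0$ still suffices for two
modes, unless they differ in exactly two inputs. In that case we obtain
redundancy at most $1$ (Theorem \ref{thm:wake}).
\item Only linear equations in one unknown are active. Then a birational map
can be run both ways with redundancy $0$ exactly when it can be built by
changing one coordinate at a time. Redundancy $2$ suffices for every
birational map (Theorem \ref{thm:local}).
\end{itemize}
For many modes none of these solvers can do without redundancy. We exhibit a
surface in $\RR^4$ and a sequence of modes such that the first $k$ of them
need redundancy at least $k/3-2$, whatever local variables are used and
whatever the degrees of the equations (Theorem \ref{thm:many}).

Section \ref{sec:defs} contains the definitions. Sections \ref{sec:gauss}
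and \ref{sec:weak} deal with two modes, and Section \ref{sec:many} with
many. Earlier work and the remaining questions are the subject of Section
\ref{sec:related}. The proofs are collected in the appendix.

\section{Towards a measure of redundancy}\label{sec:defs}

\paragraph{{\bf Preliminaries}}
Terms are built from variables and real constants by addition, subtraction
and multiplication. We identify an equation with a polynomial $e$, written
as a sum of distinct monomials. A state $\st{{\cal C}}{\theta}$ consists of
a finite set ${\cal C}$ of equations and a substitution $\theta$ that binds
variables to affine expressions in normal form. So $\theta$ describes an
affine subspace $L$ of the space of all variables, the \emph{current space}.
A variable is \emph{ground} if it is constant on $L$.

We need the following part of the semantics of \cite{AV}. The equations of a
conjunction enter the store from left to right. After each entry the solver
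\emph{processes} active equations for as long as there are any. An active
equation $e$ is an affine function on $L$, and there are three cases.
\begin{itemize}
\item If $e$ vanishes on $L$, it is discarded. This is the rule $0=0$.
\item If $e$ is a non-zero constant on $L$, the evaluation fails.
\item Otherwise $e$ is used to eliminate a variable. It leaves the store,
and $L$ is replaced by $L\cap\{e=0\}$.
\end{itemize}
If the store ends up empty, an existential quantifier drops the binding of
its variable.

\paragraph{{\bf Three store managements}}
The description in \cite{AV} leaves open how linearity is tested. We
distinguish the following policies. An equation $e$ is active on $L$ under
\begin{description}
\item[the Gaussian policy] if the restriction of $e$ to $L$ has degree at
most $1$;
\item[the wake-up policy] if each monomial of $e$ has at most one non-ground
factor, counted with multiplicity;
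\item[the local policy] if at most one variable of $e$ is non-ground, and
$e$ has degree at most $1$ in that variable.
\end{description}
Each condition implies the previous one. Under each policy an active
equation remains active when $L$ shrinks.

\paragraph{{\bf Relations and modes}}
Let $p$ be a tuple of $m$ variables. A \emph{relation} is the zero set
$X\subseteq\RR^m$ of a prime ideal $\pp\subset\RR[p]$. We write $F$ for the
field of fractions of $\RR[p]/\pp$ and $n$ for its transcendence degree over
$\RR$. A \emph{mode} of $X$ is a tuple $\ell$ of $n$ linear forms in $p$
whose images generate $F$ over $\RR$. In other words, the inputs $\ell(p)$
are independent on $X$, and $p$ is a rational function of them. The forms
may simply be some of the variables.

We only consider relations that have a mode. \emph{Almost all} points of $X$
means all those at which some fixed polynomial outside $\pp$ is non-zero.
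Since a mode parametrizes $X$, a polynomial that vanishes at almost all
points lies in $\pp$. For $a\in X$ let $\theta_{\ell,a}$ be a solved form of
the equations $\ell(p)=\ell(a)$.

\begin{definition}
The formula $\phi=\exists w\,(e_1=0\wedge\dots\wedge e_N=0)$, with local
variables $w$, \emph{runs $X$ in mode $\ell$} if for almost all $a\in X$ the
evaluation of the conjunction from $\st{\emptyset}{\theta_{\ell,a}}$ ends
with an empty store, with all variables ground, and with $p=a$. Its
\emph{redundancy} is
\[ \rho(\phi)=N-(M-n), \]
where $M$ is the total number of variables in $p$ and $w$.
\end{definition}

For such $a$ we have
$\st{\emptyset}{\theta_{\ell,a}}\sem{\phi}=\{\st{\emptyset}{\{p/a\}}\}$.
The evaluation eliminates $M-n$ variables, so it applies the rule $0=0$
exactly $\rho(\phi)$ times.

\begin{lemma}[Evaluation]\label{lem:eval}
The following holds under each of the three policies.
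\begin{enumerate}
\item If the equations can be processed in some order, ending at a single
point, then the evaluation of their conjunction ends at that point with an
empty store.
\item If $\phi$ runs $X$ in some mode, there is a solution $\sigma\in F^M$
of its equations such that, for almost all $a\in X$, the point $\sigma(a)$
is the only real solution with $p=a$.
\end{enumerate}
\end{lemma}

By the first part we are free to choose the order of processing. It also
follows that a formula which runs $X$ under one policy does so under the
policies listed before it.

\paragraph{{\bf Two modes: reduction to a birational map}}
Let two modes span the spaces $V$ and $V'$ of linear forms. Choose a basis
$q$ of $V\cap V'$, and extend it to bases $(q,x)$ of $V$ and $(q,y)$ of
$V'$. The tuples $x$ and $y$ have the same length $d$, the \emph{distance}
between the modes. With $K=\RR(q)$ we have $F=K(x)=K(y)$. So $y=f(x)$ and
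$x=g(y)$ on $X$, for mutually inverse birational maps $f,g$ over $K$.

Under the first two policies it suffices to run the graph of $f$, a relation
in variables $q,x,y$, \emph{forwards} from $(q,x)$ and \emph{backwards} from
$(q,y)$. Indeed, given a formula for the graph, make $q,x,y$ local and add
the linear equations that express them in $p$. Complete $(q,x,y)$ to a basis
of all linear forms. For each additional form $o$, write
$o=G(q,x)/D(q,x)$ in $F$ and add the equation $D(q,x)\,o(p)=G(q,x)$, which
is active once $q$ and $x$ are ground. The new formula runs $X$ in both
modes. It has $m$ more variables and $m$ more equations, hence the same
redundancy. If $d=0$, the graph needs no equations at all.

\section{Two modes under Gaussian elimination}\label{sec:gauss}

\begin{theorem}[Reversibility]\label{thm:gauss}
Under the Gaussian policy, every relation can be run in any two of its modes
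by one formula of redundancy $0$.
\end{theorem}

We describe the formula here and verify it in the appendix. The idea is to
write a single group of $d$ equations that the solver reads differently in
the two directions.

Let $\pp\subset\RR[q,x,y]$ be the ideal of the graph of $f$. Let $A$ and $B$
be the columns of polynomials obtained from $y-f(x)$ and $x-g(y)$ by
clearing denominators. Each of them generates the maximal ideal of the
regular local ring $\RR[q,x,y]_\pp$, which has dimension $d$. So they differ
by an invertible matrix over that ring. Hence there are a polynomial $h$ and
a polynomial matrix $C$ with
\[ hA=CB,\qquad \Delta:=h\det C\notin\pp . \]

Take local variables $z=(z_1,\dots,z_d)$, $z'=(z'_1,\dots,z'_d)$ and
$\iota$. For each variable $\zeta$ among these, and each monomial
$\mu\neq1$ in $q,x,y$ up to the largest degree occurring in $C,h,\Delta$,
take a further local variable $[\mu\zeta]$. Put $[\zeta]=\zeta$. Choose a
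factorization $\mu=v\mu'$ with $v$ a variable, and add the \emph{definition}
\[ [\mu\zeta]=v\cdot[\mu'\zeta]. \]
We call $v$ its \emph{multiplier}. Extend the bracket linearly, and add the
equations
\begin{equation}\label{three}
\text{(a)}\ \ [Cz]=A,\qquad
\text{(b)}\ \ [hz']=B,\qquad
\text{(c)}\ \ [\Delta\iota]=1 .
\end{equation}
Let $\mathfrak a$ be the ideal generated by (a), (c) and the definitions
with multiplier in $q$ or $x$. Let $\mathfrak b$ be the ideal generated by
(b) and the definitions with multiplier in $y$.

Modulo $\mathfrak a+\mathfrak b$ the brackets can be removed, so
$hC(z-z')\equiv hA-CB=0$. Multiplying by $\iota$ and by the adjugate of $C$
gives $z\equiv z'$. We can therefore write $z-z'=\alpha-\beta$, where the
entries of $\alpha$ lie in $\mathfrak a$ and those of $\beta$ lie in
$\mathfrak b$. The last $d$ equations of the formula are
\begin{equation}\label{E}
E=0,\qquad\text{where}\quad E=z-\alpha=z'-\beta .
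\end{equation}
A forward run can process the generators of $\mathfrak a$ at once, and then
reads (\ref{E}) as $z=0$. A backward run can process those of $\mathfrak b$,
and then reads it as $z'=0$.

\section{Weaker constraint store managements}\label{sec:weak}

\paragraph{{\bf Products as passive constraints}}
Equations (\ref{E}) become linear because non-linear terms cancel. The
wake-up policy does not notice this, so it calls for a different
construction.

\begin{theorem}[Wake-up]\label{thm:wake}
Under the wake-up policy, every relation can be run in any two modes at
distance $d\neq2$ by one formula of redundancy $0$. For $d=2$, redundancy at
most $1$ suffices.
\end{theorem}

The proof rests on an algebraic fact. In its statement $x$ and $y$ are
independent tuples of variables, and $R=K(x)\otimes_K K(y)$ is the subring
of $K(x,y)$ generated by $K(x)$ and $K(y)$.

\begin{lemma}[Factorization]\label{lem:fact}
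Let $K$ be an infinite field, let $d\ge3$, and let $f,g$ be mutually inverse
birational maps of affine $d$-space over $K$. Then the column
$x-g(y)\in R^d$ can be obtained from $y-f(x)$ by finitely many
multiplications with matrices from $\mathrm{GL}_d(K(x))$ or
$\mathrm{GL}_d(K(y))$.
\end{lemma}

Inserting identity matrices where necessary, we get columns
\[ P_0=y-f(x),\quad P_j=T_jP_{j-1}\ \ (1\le j\le 2r),\quad P_{2r}=x-g(y), \]
where $r\geq1$, and $T_j$ is invertible over $K(y)$ for odd $j$ and over
$K(x)$ for even $j$.

Choose finite-dimensional $K$-subspaces ${\cal U}\subset K(x)$ and
${\cal V}\subset K(y)$, with bases that contain $1,x_1,\dots,x_d$ and
$1,y_1,\dots,y_d$, respectively. Take them so large that the entries of each
$P_j$ lie in ${\cal U}\otimes{\cal V}$, and those of each $T_j^{\pm1}$ lie
in ${\cal U}$ or ${\cal V}$, as appropriate. For each further basis element
$G(q,x)/D(q,x)$ of ${\cal U}$ take a local variable $u$ with the definition
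$Du=G$. Do the same for ${\cal V}$. Together with $x$ and $y$ this gives the
\emph{${\cal U}$-variables} and the \emph{${\cal V}$-variables}.

The entries of $T_j^{\pm1}$ are now affine expressions in one kind of
variables, and those of $P_j$ are affine in each kind separately. Take
columns $z_1,\dots,z_{2r}$ of $d$ new local variables each. The formula
consists of the definitions and the following equations, for $0\le j\le2r$:
\[
(E_j)\qquad
P_j=\begin{cases}
z_j+z_{j+1} & \text{if $j$ is odd,}\\
T_jz_j+T_{j+1}^{-1}z_{j+1} & \text{if $j$ is even.}
\end{cases}
\]
The terms with $z_0$ and $z_{2r+1}$ are omitted, and denominators in $q$ are
cleared. A forward run combines these equations in pairs, starting at
$E_{2r}$, until only $E_0$ is left. A backward run uses the other pairing
and is left with $E_{2r}$.

\paragraph{{\bf Equations in several unknowns as passive constraints}}
Both constructions combine equations whose variables are not yet known. The
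local policy cannot do so, and here redundancy can be necessary even for two
modes.

Call a birational map of $\RR^n$ \emph{tame} if it is a composition of
permutations of the coordinates and of maps that change one coordinate by
\begin{equation}\label{moeb}
x_i\ \mapsto\ \frac{\alpha x_i+\beta}{\gamma x_i+\delta},
\end{equation}
where $\alpha,\beta,\gamma,\delta$ are polynomials in the other coordinates
and $\alpha\delta\neq\beta\gamma$.

\begin{theorem}[Local propagation]\label{thm:local}
Let $f$ be a birational map of $\RR^n$. Consider the formulas that run its
graph forwards and backwards under the local policy.
\begin{enumerate}
\item There is one of redundancy $0$ if and only if $f$ is tame.
\item There is always one of redundancy at most $2$.
\item For each $n\ge2$ there is an $f$ for which none has redundancy $0$.
\end{enumerate}
\end{theorem}

The third part follows from the first and from results on Cremona groups due
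to Zimmermann \cite{Zim} and to Blanc, Lamy and Zimmermann \cite{BLZ}. It
shows that Theorems \ref{thm:gauss} and \ref{thm:wake} cannot be obtained by
splitting $f$ into steps of the form (\ref{moeb}). Lemma \ref{lem:fact}
factors the passage between two systems of equations, and this is possible
even when the map itself does not factor.

\section{Many modes}\label{sec:many}

Let $S\subset\RR^4$ be the relation parametrized by
\[ (p_0,p_1,p_2,p_3)=(s,\ st,\ st^2,\ st^3+t). \]
For $j=1,2,\dots$ put
\[ \ell_j=(\,p_2-2jp_1+j^2p_0,\ \ p_3-2jp_2+j^2p_1\,). \]
On $S$ these forms take the values $u=s(t-j)^2$ and $t(u+1)$. They determine
first $t$ and then $s$ rationally, so each $\ell_j$ is a mode.

\begin{theorem}[Many modes]\label{thm:many}
Under each of the three policies, a formula that runs $S$ in the modes
$\ell_1,\dots,\ell_k$ has redundancy at least $k/3-2$. Under the Gaussian
and the wake-up policy, redundancy $2k-2$ suffices.
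\end{theorem}

So seven modes force the use of the rule $0=0$, and no formula runs $S$ in
all its modes. The proof isolates a set of at most $\rho(\phi)+2$ equations
that every run has to reach. The first of them to be processed must be
linear along the directions left free by the mode. A computation with second
derivatives shows that an equation of this set can be first for at most
three modes.

\section{Related work and remaining questions}\label{sec:related}

The semantics and the Gaussian step are those of \cite{AV}, where the
concern is soundness. Active and passive constraints are discussed by Jaffar
and Maher \cite{JM}, and the delay of products by Jaffar et al.\
\cite{JMSY}. Helping an incomplete solver by redundant descriptions is an
old technique, found for local propagation in Sussman and Steele \cite{SS}.
Choi, Lee and Stuckey \cite{CLS} give criteria for deleting constraints from
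a given finite domain model without loss of propagation. We instead minimize
over all formulations of a relation. We know of no earlier bounds on this
minimum for the solvers considered here, apart from the obvious bound $d$
for two modes.

The closest results concern the local policy. Bennett's method for
reversible computation \cite{Ben}, applied to a map in $n$ variables, uses
$n$ auxiliary registers, which corresponds to redundancy $n$. Mella and
Polastri \cite{MP} show that birational embeddings of codimension at least
two are related by Cremona transformations. Part 2 of Theorem
\ref{thm:local} is a variant of their idea of exchanging one coordinate at a
time. The existence of maps that are not tame is entirely due to
\cite{BLZ,Zim}.

The brackets of Section \ref{sec:gauss} are a form of Higman's linearization
trick, and (\ref{E}) is an instance of the Chinese remainder theorem. The
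two pairings of the equations $E_j$ resemble the Eilenberg swindle. The
proof of Lemma \ref{lem:fact} adapts Suslin's methods for unimodular rows,
namely resultants, patching and degree reduction \cite{Sus,Lam}, to
generators of a proper ideal. Its nearest relative is the theorem that a
unimodular polynomial row of length at least three with a monic entry can be
reduced by elementary operations, see Rao \cite{Rao}.

Several questions are left open. We do not know whether the one redundant
equation for $d=2$ in Theorem \ref{thm:wake} is ever needed, or whether one
equation suffices in part 2 of Theorem \ref{thm:local}. For the Gaussian
policy, the least number of modes that can force redundancy lies between $3$
and $7$. The modes of Theorem \ref{thm:many} consist of linear forms, and we
have no such lower bound for modes that consist of variables only. Finally,
we have made no attempt to bound the size of the formulas.

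\section*{Appendix: proofs}

\noindent{\bf Proof of Evaluation Lemma \ref{lem:eval}}:

\case{part 1} Number the equations in the given order, and let
$L_0\supseteq\dots\supseteq L_N=\{\hat a\}$ be the resulting spaces. The
point $\hat a$ satisfies all equations, so the evaluation does not fail and
its final space $L$ contains $\hat a$. Clearly $L\subseteq L_0$. If
$L\subseteq L_{i-1}$, then $e_i$ is active on $L$. So it has been processed,
and $L\subseteq L_i$. By induction all equations are processed and
$L=\{\hat a\}$.

\case{part 2} There are finitely many ways to choose the successive
equations and the variables they eliminate. As $\pp$ is prime, one way
occurs for a Zariski dense set of points $a$. Along it the coefficients of
the substitution are fixed rational functions of $a$, since each elimination
reads off the affine part of a polynomial and divides by one of its
coefficients. Let $\sigma\in F^M$ consist of the final values. It solves the
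equations and extends $p$, because it does so on a dense set. Processing an
equation does not change the set of solutions. So for almost all $a$ there
is just one solution with $p=a$, and it is $\sigma(a)$. \hfill$\Box$

\proofof{Reversibility Theorem \ref{thm:gauss}}
There is one definition for each bracket variable, and (\ref{three}) has as
many equations as there are variables in $z,z',\iota$. The $d$ equations
(\ref{E}) match the $d$ outputs. So the redundancy is $0$.

Let $a$ be a point of the graph at which $\Delta$ and the denominators
cleared in $A$ and $B$ are non-zero. Extend it by $z=z'=0$,
$\iota=1/\Delta(a)$ and $[\mu\zeta]=\mu(a)\zeta$. This satisfies the
generators of $\mathfrak a$ and $\mathfrak b$, and hence (\ref{E}). So no
step fails.

\case{forwards} As $q,x$ are ground, all generators of $\mathfrak a$ are
active. Process them. Now $\alpha$ vanishes on the current space, so
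(\ref{E}) is active and gives $z=0$. Process the remaining definitions of
the $[\mu z_i]$ in order of degree. In each of them the factor $[\mu'z_i]$
is already $0$, so all these variables become $0$. By (a) we now have $A=0$
on the current space, and $y$ is ground. All remaining equations are then
active. After they are processed, $z'$ and $\iota$ are ground by (b) and
(c), and so are all brackets.

\case{backwards} As $q,y$ are ground, all generators of $\mathfrak b$ are
active. After they are processed, (\ref{E}) gives $z'=0$. As before, the
$[\mu z_i']$ become $0$. Then (b) gives $B=0$, and $x$ is ground. The
remaining equations are active. They determine $z$, $\iota$ and the
brackets, because $\Delta(a)\ne0$. \hfill$\Box$

\proofof{Factorization Lemma \ref{lem:fact}}
Let $\mathrm E_d$ denote the group generated by elementary matrices. We use
Whitehead's identity, by which
$\mathrm{diag}(\eta,\eta^{-1})\in\mathrm E_2$ for every unit $\eta$, and the
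following result of Suslin \cite{Sus}. For this formulation see
\cite[Lemma 2.5]{Sta}.

\begin{quote}
(S) Let $R$ be a domain, $0\ne r\in R$, $d\geq3$ and
$\Gamma(t)\in\mathrm E_d(R[1/r][t])$. There is $\nu\geq1$ such that
$\Gamma(t_1)\Gamma(t_2)^{-1}\in\mathrm E_d(R)$ for all $t_1,t_2\in R$ with
$t_1\equiv t_2\pmod{r^\nu}$.
\end{quote}

Write $u\sim v$ if the columns $u,v\in R^d$ lie in one orbit of the group
generated by $\mathrm{GL}_d(K(x))$ and $\mathrm{GL}_d(K(y))$. Call a product
of an element of $K(x)^*$ and an element of $K(y)^*$ a \emph{simple unit}.
The group contains all diagonal matrices of simple units. It also contains
$\mathrm E_d(R)$: conjugation by such diagonal matrices produces the
elementary matrices whose off-diagonal entry is a simple unit, and every
element of $R$ is a sum of simple units.

Put $K'=K(y)$ and $s=g(y)$, so that $K'=K(s)$ and $y=f(s)$. We have to show
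that $f(x)-f(s)\sim x-s$.

\case{two generating columns of one ideal}
Translations of the source and the target do not change these differences.
So we may assume that $f$ is defined at $0$ and $f(0)=0$. Write
$f_i=f_i(x)=G_i/D$, where $D,G_1,\dots,G_d\in K[x]$ have no common factor,
$D(0)=1$ and $G_i(0)=0$. Let $\delta$ be the largest of their degrees. With
a new variable $\tau$, put
\[
D^*=\tau^\delta D(s/\tau),\qquad G_i^*=\tau^\delta G_i(s/\tau),\qquad
b_i=D^*-G_i^*/f_i\ \in R[\tau].
\]
Each $b_i$ is monic of degree $\delta$ in $\tau$. Since
$b_i(1)=D(s)(f_i(x)-f_i(s))/f_i(x)$, we have $b(1)\sim f(x)-f(s)$.

Let $\psi:R[\tau]\to K'(\tau)$ be the homomorphism of $K'[\tau]$-algebras
that sends $x$ to $s/\tau$. It exists because the $s_i/\tau$ are
algebraically independent over $K$. We claim that the $b_i$ generate its
kernel $J$.

The polynomials $D^*,G_i^*$ are homogeneous in $(\tau,s)$. They have no
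common factor in $K[\tau,s]$, since this is so at $\tau=1$ and one of them
is not divisible by $\tau$. By Gauss's lemma they generate the unit ideal of
$K'[\tau]$. Hence
\[
K'[\tau][f_1,\dots,f_d]\big/(f_iD^*-G_i^*:1\le i\le d)\ \cong\
K'[\tau,1/D^*]\ \subset\ K'(\tau).
\]
As $K(x)=K(f_1,\dots,f_d)$, the ring $R[\tau]/(b)$ is a localization of this
one. So $\psi$ is injective on it, which proves the claim.

The same argument for the identity map shows that the $\tau-\xi_i$ generate
$J$, where $\xi_i=s_i/x_i$. Thus
\[
J=(\tau-\xi_1,c_2,\dots,c_d),\qquad\text{where } c_i=\xi_i-\xi_1 .
\]
Let $I=(c_2,\dots,c_d)\subset R$ and $\bar R=R/I$. We need two facts.
\begin{enumerate}
\item[(i)] $I/I^2$ is free over $\bar R$ with basis $c_2,\dots,c_d$. Indeed,
$R$ is a localization of the polynomial ring $K'[\xi_1,c_2,\dots,c_d]$.
\item[(ii)] $\bar R$ is Euclidean, and each of its units is the image of a
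simple unit. Indeed, $\bar R\cong R[\tau]/J$ is the image of $\psi$. This is
the localization of $K'[\tau]$ at $\tau=\psi(\xi_1)$ and at the polynomials
$\tau^{\deg G}\psi(G)$, for $G\in K[x]$ irreducible. The latter are
irreducible in $K[\tau,s]$, so they are primes or units in $K'[\tau]$. Hence
the units of $\bar R$ are generated by $K'^*$, $\psi(\xi_1)$ and the
$\psi(G)$.
\end{enumerate}

\case{changing the point of evaluation}
Put $\tilde b(t)=t^\delta b(1/t)\in R[t]^d$. We show that there is
$\mu\geq1$ with
\begin{equation}\label{shift}
\tilde b(H)\sim\tilde b(1)=b(1)\qquad\text{for all }H\in1+I^\mu .
\end{equation}
For $\lambda\in K$ let
$v_\lambda=b_2+\lambda b_3+\dots+\lambda^{d-2}b_d$. Let $r_\lambda\in R$ be
the determinant of multiplication by $v_\lambda$ on the free module
$R[\tau]/(b_1)$. This resultant lies in $(b_1,v_\lambda)$. Substituting
$\tau=1/t$, we find that $r_\lambda$ times a power of $t$ lies in the ideal
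\[
(\tilde b_1,\ \tilde b_2+\lambda\tilde b_3+\dots+\lambda^{d-2}\tilde b_d).
\]
As $\tilde b_1$ has constant term $1$, the variable $t$ is invertible modulo
$\tilde b_1$. So $r_\lambda$ itself lies in this ideal.

Suppose $r_\lambda\neq0$ and work over $R[1/r_\lambda][t]$. After elementary
operations the first two entries of $\tilde b$ generate the unit ideal. We
can then make the third entry $1$ and the other entries $0$. So
$\tilde b(t)$ is the third column of a matrix in
$\mathrm E_d(R[1/r_\lambda][t])$. By (S), $\tilde b(t_1)\sim\tilde b(t_2)$
whenever $t_1-t_2$ is divisible by a certain power of $r_\lambda$. By
transitivity this holds whenever $t_1-t_2$ lies in the ideal $\mathfrak r$
generated by all these powers.

Let $\mathfrak q$ be a prime containing $\mathfrak r$, and work over the
algebraic closure of its residue field. There each $v_\lambda$ vanishes at a
root of $b_1$. One root serves for infinitely many $\lambda$, so it is a
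root of all $b_i$. Since $I\subset J=(b)$, we get $I\subseteq\mathfrak q$.
Thus $I$ lies in the radical of $\mathfrak r$, and
$I^\mu\subseteq\mathfrak r$ for some $\mu$. This proves (\ref{shift}).

\case{lowering the degree}
Let $R'$ be the localization of $R$ at $1+I^\mu$. Then $I'=IR'$ lies in the
Jacobson radical of $R'$, and $R'/I'=\bar R$. A \emph{move} on a column in
$R'[\tau]^d$ is a permutation of the entries, or the addition of a multiple
of one entry to another. An addition is allowed only if some entry that it
does not change is monic. We show that moves lead from $b$ to
\begin{equation}\label{goal}
(\tau-\xi_1,\ \varepsilon c_2,\ c_3,\dots,c_d)
\end{equation}
for some simple unit $\varepsilon$. All columns $u$ on the way generate
$JR'[\tau]$.

Suppose $u_1$ is monic of degree $\gamma\ge2$. By division, make the other
degrees smaller than $\gamma$. The coefficients of $u_2,\dots,u_d$ generate
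the unit ideal of $\bar R$. Otherwise $u_1$ would divide $\tau-\xi_1$ modulo
a maximal ideal. Write these coefficients as a matrix with $d-1$ rows. By
the Smith normal form over the Euclidean ring $\bar R$, elementary row
operations make the entries of its first row generate $\bar R$. Lift these
operations to $R'$. Now the coefficients of $u_2$ generate $R'$.

Consider the polynomials $v\in(u_1,u_2)$ of degree less than $\gamma$. Their
coefficients $v_{\gamma-1}$ at $\tau^{\gamma-1}$ form an ideal
$\mathfrak c$. Along with $v$, the polynomial $\tau v-v_{\gamma-1}u_1$ is of
this kind, and it is congruent to $\tau v$ modulo $\mathfrak c$. Iterating
from $v=u_2$, we see that $\mathfrak c$ contains all coefficients of $u_2$.
So $\mathfrak c=R'$, and adding a suitable $v$ to $u_3$ makes $u_3$ monic of
degree $\gamma-1$. Move it to the first place and repeat, until $u_1$ is
monic and linear.

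By division we now make $u_2,\dots,u_d$ elements of $R'$. They generate
$JR'[\tau]\cap R'=I'$. By (i) they are obtained from $c_2,\dots,c_d$ by a
matrix that is invertible modulo $I'$. Row operations make this matrix
diagonal modulo $I'$, since $\bar R$ is Euclidean. Its diagonal entries are
then units of $R'$, so further row operations make it diagonal. Thus each
$u_j$, for $j\ge2$, becomes a unit multiple of $c_j$.

Whitehead's identity lets us pass a unit factor from one of these entries to
another. By (ii), the product of the factors is $\varepsilon\eta$, with
$\varepsilon$ a simple unit and $\eta=1+\sum_j\lambda_jc_j$,
$\lambda_j\in R'$. Taking quotients of consecutive partial sums writes
$\eta$ as a product of units of the form $1+\lambda c_j$. Pass such a factor
to an entry $u_l$ with $l\neq1,j$, and remove it by subtracting a multiple
of $u_j$. This gives the last $d-1$ entries of (\ref{goal}).

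Finally, $u_1-(\tau-\xi_1)$ lies in $I'$, so it is a sum of terms
$\lambda u_j$ with $j\geq2$ and $\lambda\in R'$. To remove one of them,
choose $l\neq1,j$ and add $u_1$ to $u_l$, which makes $u_l$ monic. Subtract
$\lambda u_j$ from $u_1$. As $u_1$ is still monic, we can restore $u_l$ by
subtracting the new $u_1$ and $\lambda u_j$. In this way we reach
(\ref{goal}).

\case{returning to $R$}
All coefficients that occur in these finitely many moves lie in $R[1/h]$,
for a single $h\in1+I^\mu$. Choose a power $H$ of $h$ whose product with
each of them lies in $hR$. For a monic entry $v$ of one of the columns put
\[ v^\flat=H^{\deg v}\,v(1/H)\ \in\ 1+hR . \]
Then $h$ is invertible modulo $v^\flat$, so
$R/(v^\flat)=R[1/h]/(v^\flat)$. Say that $U\in R^d$ \emph{represents $u$ at
$i$} if $u_i$ is monic, $U_i=u_i^\flat$, and there are integers $m_j$ with
\[ U_j\equiv H^{m_j}u_j(1/H)\pmod{U_i}\qquad\text{for all }j . \]
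For instance, $\tilde b(H)$ represents $b$ at $1$. Suppose $U$ represents
$u$ at $i$.

First, let a move add $\lambda(\tau)u_l$ to $u_j$, where $j\neq i$. Choose
an element of $R$ congruent to $H^{m_j-m_l}\lambda(1/H)$ modulo $U_i$, and
add that multiple of $U_l$ to $U_j$. The result represents the new column at
$i$.

Secondly, let $u_j$ be monic too, where $j\ne i$. Apply Whitehead's identity
over $R/(U_i)$ to entry $j$ and a third entry, and lift the operations to
$R$. This lets us assume $m_j=\deg u_j$. By adding multiples of $U_i$ we
then make $U_j=u_j^\flat$. In the same way we make the congruences for the
entries other than $i,j$ hold modulo $U_iU_j$, which is possible because $h$
is invertible modulo this product. The result represents $u$ at $j$.

These two observations let us follow every move. So $\tilde b(H)\sim U$ for
some $U$ that represents (\ref{goal}) at $1$. Here $U_1=1-H\xi_1$, and
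modulo $U_1$ the element $H$ equals the simple unit $1/\xi_1$. Using also
$H\equiv1\pmod I$, we get
\[
U\sim(1-H\xi_1,c_2,\dots,c_d)\sim(1-\xi_1,c_2,\dots,c_d)
\sim(1-\xi_1,\dots,1-\xi_d).
\]
The last column is equivalent to $x-s$. Together with (\ref{shift}) this
gives $f(x)-f(s)\sim x-s$. \hfill$\Box$

\proofof{Wake-up Theorem \ref{thm:wake}}
Let first $d\ge3$, and take the formula of Section \ref{sec:weak}. Apart
from the definitions and the variables they define, it has $(2r+1)d$
equations, $2rd$ local variables and $d$ outputs. So its redundancy is $0$.

Consider a point of the graph at which all denominators used and all
$\det T_j$ are non-zero. This holds for almost all points, as each of these
functions depends only on $(q,x)$ or only on $(q,y)$. All $P_j$ vanish at
such a point. So setting all $z_j=0$ gives a solution, and no step fails.

\case{forwards} The definitions make the ${\cal U}$-variables ground. The
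basis of ${\cal V}$ is linearly independent over $K(x)$. So for even $j$ the
identity $P_j=T_jP_{j-1}$ holds coefficient by coefficient. It therefore
holds on the current space, although the ${\cal V}$-variables are still
free.

Let $j=2r,2r-2,\dots,2$, and assume that $z_{j+1}$ is absent or already $0$.
Then $E_j$ and $E_{j-1}$ are active under the wake-up policy. After they are
processed we have
\[ T_jz_j=P_j=T_jP_{j-1}=T_j(z_{j-1}+z_j), \]
so $z_{j-1}=0$. In the end $z_1=0$. Then $E_0$ is active and gives $y=f(x)$.
The remaining definitions make the ${\cal V}$-variables ground, and
$E_{j-1}$ then determines $z_j$ for even $j$.

\case{backwards} The ${\cal V}$-variables become ground, and
$P_{j+1}=T_{j+1}P_j$ holds on the current space for even $j$. Let
$j=0,2,\dots,2r-2$, and assume that $z_j$ is absent or already $0$. Then
$E_j$ and $E_{j+1}$ are active and give
\[ z_{j+1}=T_{j+1}P_j=P_{j+1}=z_{j+1}+z_{j+2}, \]
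so $z_{j+2}=0$. In the end $E_{2r}$ gives $x=g(y)$, and the other variables
become ground as before.

\case{small distance} The case $d=0$ was treated in Section \ref{sec:defs}.
For $d=1$ the map $f$ is fractional linear over $K$, and one equation
$(\gamma x+\delta)y=\alpha x+\beta$ with coefficients in $\RR[q]$ suffices.

For $d=2$, extend $f$ by $y_3=x_3$ and take a formula of redundancy $0$ for
the extended map. For all but finitely many $\kappa\in\RR$ it works at
almost all points with $x_3=y_3=\kappa$. Make $x_3$ and $y_3$ local, and add
the equations $x_3=\kappa$ and $y_3=\kappa$. This raises $N$ by $2$ and
lowers $n$ by $1$, so the redundancy is $1$. \hfill$\Box$

\proofof{Local Propagation Theorem \ref{thm:local}}

\case{part 1} Let $f$ be tame. For each factor (\ref{moeb}) take a local
variable $v$ for the new coordinate, and the equation
$(\gamma w+\delta)v=\alpha w+\beta$, where $w$ is the old coordinate. Equate
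the final coordinates with $y$. For almost all inputs these equations can be
processed in the given order from $x$, and in the reverse order from $y$.
Each of them eliminates a variable.

Conversely, take a formula of redundancy $0$. Give each variable its value
in $F$ according to Lemma \ref{lem:eval}. Fix a point at which $\sigma$ is
defined and both runs end at the value of $\sigma$. Number the equations in
the order of the forward run. Let $e_i$ eliminate $v_i$ in the forward run
and $w_i$ in the backward run. The coefficient of $w_i$ in $e_i$ is non-zero
at our point, hence non-zero in $F$. So the value of $w_i$ lies in the field
generated by the values of the other variables of $e_i$. Put
\[
V_j=\{x_1,\dots,x_n,v_1,\dots,v_j\},\qquad
C_j=V_j\setminus\{w_1,\dots,w_j\}.
\]
All variables of $e_1,\dots,e_j$ lie in $V_j$. Hence $C_j$ has $n$ elements.
Moreover, $C_0$ consists of the variables $x$ and $C_N$ of the variables
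$y$.

Go through $e_1,\dots,e_j$ in the order of the backward run. Each variable
of $e_i$ other than $w_i$ lies in $C_j$ or is a $w_l$ met earlier in this
list. By induction the values of all variables in $V_j$, including $x$, lie
in the field generated by the values of $C_j$. So these $n$ values generate
$F$, and they are algebraically independent.

The sets $C_{j-1}$ and $C_j$ are equal or share $n-1$ elements. In the
second case the two other elements each generate $F$ over the field
generated by the shared ones. So they are related by a map (\ref{moeb}).
Thus $f$ is tame.

\case{part 2} By the exchange property there are transcendence bases
$t^0,\dots,t^r$ of $F$, beginning with $x$ and ending with $y$ in some
order, such that consecutive ones differ in one element. Each extension
$F/\RR(t^j)$ is finite and separable, so it has finitely many intermediate
fields. A real vector space is not a finite union of proper subspaces. So
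there is one $\eta\in F$ with $F=\RR(t^j,\eta)$ for all $j$.

Take $n+2$ registers with contents $(x,0,0)$. A \emph{gate} adds to one
register a rational function of the others that is defined at their
contents. Use a gate to load $\eta$ into an empty register. To pass from
$t^j$ to $t^{j+1}$, load the new element into the remaining empty register,
as a function of $t^j$ and $\eta$. Then clear the old element, which is a
function of $t^{j+1}$ and $\eta$. At the end clear $\eta$, which is a
function of $y$.

For each gate take a local variable $v$ and the equation $D(v-w)=G$. Here
$w$ is the previous variable of the register, and $G/D$ is the function
added. Add two local variables for the initially empty registers, and two
equations that set them to $0$. Add $n+2$ equations that identify the final
contents with $y,0,0$. This formula runs both ways, and its redundancy is
$2$.

\case{part 3} By \cite[Theorem C]{BLZ}, for $n\ge3$ the projective linear
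maps and the Jonqui\`eres maps generate a proper subgroup of the group of
birational maps of $\RR^n$. Up to a permutation of the coordinates, every
map (\ref{moeb}) is a Jonqui\`eres map.

By \cite[Theorem 1.1]{Zim}, the birational maps of the real plane of degree
at most $4$ lie in a proper subgroup. The group of tame plane maps is
generated by the interchange of the coordinates and by $x_1\mapsto x_1+1$,
$x_1\mapsto1/x_1$ and $x_1\mapsto G(x_2)x_1$, where $G\neq0$ is a real
polynomial of degree at most $2$. These maps have degree at most $3$.

So for each $n\ge2$ some map is not tame, and part 1 applies. \hfill$\Box$

\proofof{Many Modes Theorem \ref{thm:many}}
For the upper bound, take for each $\ell_j$ the formula of Section
\ref{sec:defs} for distance $0$. It has two more equations than local
variables. Conjoin these formulas, keeping their local variables apart. In
mode $\ell_j$ the $j$-th part makes $p$ ground, after which the other parts
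can be processed. The redundancy is $2k-2$. We turn to the lower bound.

\case{two properties of $S$} Put $\gamma(t)=(1,t,t^2,t^3)$. The first and
second derivatives of the parametrization of $S$ include $\gamma(t)$,
$\gamma'(t)$, $s\gamma''(t)$ and $s\gamma'(t)+(0,0,0,1)$. Hence:
\begin{enumerate}
\item[(A)] For $s\neq0$ these derivatives span $\RR^4$.
\end{enumerate}
The kernel $\Lambda_j$ of $\ell_j$ is spanned by $\gamma(j)$ and
$\gamma'(j)$. Any two of these planes span $\RR^4$, since a non-zero
polynomial of degree at most $3$ cannot have two double roots. Moreover:
\begin{enumerate}
\item[(B)] A quadratic form $Q$ that vanishes on four of the $\Lambda_j$ is
zero.
\end{enumerate}
Indeed, $Q(\gamma(t))$ has degree at most $6$ and four double roots, so it
is zero. Therefore $Q$ is a linear combination of $p_0p_2-p_1^2$,
$p_0p_3-p_1p_2$ and $p_1p_3-p_2^2$. At $\gamma'(t)$ these take the values
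$-1$, $-2t$ and $-t^2$. As $Q(\gamma'(t))$ has four roots, $Q=0$.

\case{differentials of the equations} Let $\phi$ run $S$ in the modes
$\ell_1,\dots,\ell_k$, and write $\rho=\rho(\phi)$. Regard the solution
$\sigma$ of Lemma \ref{lem:eval} as a rational function of $(s,t)$. Fix real
parameters with $s\ne0$ at which $\sigma$ is defined and all $k$ runs end at
$\hat a=\sigma(s,t)$. Let $T\subseteq\RR^M$ be the plane spanned by the
first derivatives of $\sigma$ there. Its projection to $\RR^4$ is a plane as
well. Let $\omega_i$ be the differential and $Q_i$ the Hessian of $e_i$ at
$\hat a$.

When $e_i$ is processed, it is affine on the current space and vanishes at
$\hat a$. So at every stage of the run in mode $\ell_j$ the current space is
\begin{equation}\label{space}
\hat a+\{v\in\RR^M:\ \ell_j(v)=0,\ \ \omega_i(v)=0
\text{ for all processed }e_i\}.
\end{equation}
At the end this is a point, so the common kernel of all $\omega_i$ has
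dimension at most $2$. It contains $T$, because $e_i\circ\sigma=0$. Hence
the $\omega_i$ span the annihilator of $T$, of dimension $M-2$.

Let ${\cal D}$ be the space of all $\lambda\in\RR^N$ for which
$\sum\lambda_i\omega_i$ involves only the variables $p$. On ${\cal D}$ the
map $\lambda\mapsto\sum\lambda_i\omega_i$ has a kernel of dimension
$N-(M-2)=\rho$ and an image of dimension $2$. So $\dim{\cal D}=\rho+2$.

\case{a small set of equations that every run reaches} Call a set of
equations \emph{free} if no non-zero form in $p$ alone is a linear
combination of their differentials. The set of all equations is not free.
Call $e_i$ \emph{flat} if $Q_i$ vanishes on $T$.

Differentiating $e_i\circ\sigma=0$ twice gives
\[
Q_i(\partial\sigma,\partial'\sigma)+\omega_i(\partial\partial'\sigma)=0
\qquad\text{for }\partial,\partial'\in\{\partial_s,\partial_t\}.
\]
So the differential of a flat equation annihilates all first and second
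derivatives of $\sigma$. By (A), the flat equations form a free set. Extend
it to a maximal free set $P$.

For each $e_i\notin P$, maximality gives an element of ${\cal D}$ that is
supported on $P\cup\{e_i\}$ and has $\lambda_i\neq0$. These elements are
linearly independent. So at most $\rho+2$ equations lie outside $P$, and at
least one does.

\case{each of them is first for at most three modes} Let $W$ be the common
kernel of the differentials of the equations in $P$. It contains $T$. As $P$
is free, the projection $W\to\RR^4$ is onto. Let $W_0$ be its kernel, and
let $W_j$ be the preimage of $\Lambda_j$.

Let $e_i$ be the first equation outside $P$ that is processed in mode
$\ell_j$. By (\ref{space}), the current space at that moment contains
$\hat a+W_j$. As $e_i$ is affine on it, the bilinear form $Q_i$ vanishes on
$W_j\times W_j$.

Suppose the same $e_i$ is first for four modes. The four spaces $W_j$
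contain $W_0$ and together span $W$. So $Q_i$ vanishes on $W_0\times W$, and
its restriction to $W$ comes from a form on $\RR^4$. That form vanishes on
four of the $\Lambda_j$, so it is zero by (B). Then $Q_i$ vanishes on $T$.
Thus $e_i$ is flat and belongs to $P$, a contradiction.

It follows that $k\le3(\rho+2)$. \hfill$\Box$

\end{document}
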